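# The Optimal Size of Fair Subspaces for High-Dimensional Polynomial and Gaussian Kernel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair subspace is a linear space of models, each of which meets a fairness criterion. Tan, Yeom, Fredrikson and Talwalkar construct one by removing a few directions from a reproducing kernel Hilbert space, but their guarantee concerns correlation. We determine how many directions must be removed so that every remaining model carries at most $\epsilon$ nats about the protected attribute.

Consider the polynomial kernel of fixed degree $D\ge2$ on $\mathbb R^p$, and a fixed number of groups whose average relative entropy from a common Gaussian is at most a constant $B$. As $p\to\infty$ and then $\epsilon\to0$, the worst-case number is
$$(1+o(1))\,\frac B\epsilon\cdot\frac{p^{D-1}}{(D-1)!}.$$
The upper bound needs neither ellipticity nor a dimension reduction assumption. The lower bound holds even when one kernel feature is sufficient for the attribute. Thus a $1-O(1/p)$ fraction of the space can be kept. If the retained features must be jointly fair, the fraction can be as small as $O(\epsilon+1/p)$.

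For Gaussian features and two balanced groups, we also find the optimal order for threshold classifiers built from a Gaussian kernel of bandwidth $\sqrt p$ on $p^\alpha$ training points, for non-integer $\alpha>2$.

## 1 Introduction

A fair representation lets one party remove information about a protected attribute $S$ from the features $X$ before another party trains a model. Tan et al. (2019) proposed that the representation be *model-aware*, that is, designed for the class of models that will use it. For kernel models, they find $m$ functions in the reproducing kernel Hilbert space (RKHS) that form a sufficient dimension reduction (SDR) for $S$. They keep the functions uncorrelated with these, which form a subspace of codimension $m$.

They prove that, for elliptical features, the retained functions are uncorrelated with $S$. To pass to independence, they appeal to the near-normality of most high-dimensional projections (Diaconis and Freedman, 1984). A learner, however, may select any member of the subspace. For example, let $X$ be standard Gaussian and $S=\operatorname{sign}(X_1)$. The quadratic $(1+X_1)X_2$ is uncorrelated with the sufficient feature $X_1$, yet its variance differs between the groups.

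In this work, we ask how large a subspace can be if *every* member must be nearly independent of $S$. For the polynomial kernel of fixed degree $D\ge2$, and groups within bounded relative entropy $B$ of a Gaussian, we find the worst-case codimension together with its leading constant. For large $p$ and small information tolerance $\epsilon$, the SDR dimension $m$ must be replaced by $(B/\epsilon)\,p^{D-1}/(D-1)!$. This many directions suffice even when no useful SDR exists, and they can be necessary when $m=1$.

The main step is a reduction to linear models. After $O(p^{D-2})$ directions are removed, every remaining polynomial behaves, jointly with $S$ and in total variation, like a linear model with independent random coefficients. No smoothness is required of the link between $X$ and $S$.

The result also quantifies the benefit of model awareness. A subspace can retain almost the whole RKHS while each member is fair. For some attributes, a subspace whose features are jointly fair retains only an $O(\epsilon+1/p)$ fraction.

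Finally, we treat the Gaussian kernel on $n=p^\alpha$ training points, with Gaussian features, two balanced groups and non-integer $\alpha>2$. The worst-case codimension for keeping the parity gap of every threshold classifier below $\beta$ has order $p^{\lfloor\alpha\rfloor-1}/\beta^2$. It therefore grows in steps with the sample size.

**Outline.** Section 2 defines fair subspaces and treats linear models. Section 3 gives the reduction, the optimal codimension and the comparison with jointly fair features. Section 4 covers the Gaussian kernel. All proofs are in the appendix.

**Additional Related Work.** Equal group *means* can be enforced for $k$ groups by removing $k-1$ directions. This underlies linear concept erasure (Belrose et al., 2023), fair kernel PCA (Kleindessner et al., 2023) and mean-parity regression (Wei et al., 2023). Smola and Smola (2026) compute the mean discrepancy left by the best finite list of linear constraints. Ravfogel et al. (2022) and Akbari et al. (2026) observe that erasure in a kernel space can leave the attribute recoverable. The limits proved by Zhao and Gordon (2019) and Lechner et al. (2021) concern accuracy and changes of task or distribution. To our knowledge, no earlier work gives matching bounds on the size of a nonlinear kernel subspace with fair output *distributions*.

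Regularity lemmas for Gaussian polynomials decompose a given polynomial or a finite list of them (Kane, 2012; De and Servedio, 2014; Jones, 2026). Our reduction fixes a distribution and controls all polynomials in a large subspace. Its proof combines a greedy argument in the style of Frieze and Kannan (1999), the link between tensor contractions and independence (Üstünel and Zakai, 1989; Nourdin and Rosiński, 2014), and a total variation estimate of Bogachev et al. (2018). The polynomial behavior of high-dimensional kernel methods, used in Section 4, is due to Ghorbani et al. (2021) and Mei et al. (2022). We prove the version we need.

## 2 Using Information to Formulate Fair Subspaces

Let $X\in\mathbb R^p$ and $\gamma=N(0,I_p)$. We write $\|f\|$ for the $L^2(\gamma)$ norm of a function, $\|A\|$ for the operator norm of a matrix, and $|\cdot|$ for the Euclidean norm of a vector or tensor. Logarithms are natural.

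### 2.1 Fairness of Every Member

A linear space $\mathcal F$ of functions is **$\epsilon$-fair** if
$$I(f(X);S)\le\epsilon\qquad\text{for all }f\in\mathcal F .$$
The bound then holds for every post-processing of $f(X)$, whichever $f\in\mathcal F$ a learner selects.

We call $S$ *balanced* if it is uniform on $\{-1,1\}$. In that case the statistical parity gap of the threshold classifiers of $f$ is
$$\Delta(f)=\sup_t\big|\Pr(f(X)>t\mid S=1)-\Pr(f(X)>t\mid S=-1)\big| .$$
For balanced $S$, Pinsker's inequality gives $I(W;S)\ge\frac12\mathbb E\,(\mathbb E[S\mid W])^2$ for any random variable $W$. Hence, for any nonconstant square-integrable function $Q$ of $W$,
$$\Delta(f)\le\sqrt{2I(f(X);S)},\qquad I(W;S)\ge\frac{(\mathbb E[SQ])^2}{2\operatorname{Var}Q}.\tag{1}$$

### 2.2 Linear Models

The following condition replaces both SDR and ellipticity.

**Assumption 1.** The attribute $S$ takes at most $k$ values, and
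$$\mathbb E_S\,\mathrm{KL}\big(\mathrm{law}(X\mid S)\,\|\,\gamma\big)=I(X;S)+\mathrm{KL}(\mathrm{law}(X)\,\|\,\gamma)\le B .$$

If $X\sim\gamma$, every $k$-valued attribute satisfies it with $B=\log k$. For polynomial kernels, an affine change of variables allows any nondegenerate Gaussian in place of $\gamma$.

**Proposition 1.** *Under Assumption 1, there is a subspace $U_0\subset\mathbb R^p$ of dimension at most $\lfloor B/\epsilon\rfloor$ such that $I(\langle u,X\rangle;S)\le\epsilon$ for all $u\perp U_0$.*

This follows from the standard entropy argument behind Chang's inequality (Impagliazzo et al., 2014). It relies on orthogonal linear forms being independent under $\gamma$. Orthogonal polynomials are not, so kernel models need a different argument.

## 3 Computing the Optimal Codimension

**Problem Setup.** The RKHS of $(1+\langle x,x'\rangle)^D$ is the space $\mathcal P_D$ of polynomials of degree at most $D$. Under Assumption 1, it is almost surely spanned by the kernel sections at $n\ge\dim\mathcal P_D$ independent training points. Let $m_\epsilon$ be the least codimension of an $\epsilon$-fair subspace of $\mathcal P_D$. Throughout, $D\ge2$ is fixed and
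$$N=\dim\mathcal P_{D-1}=\frac{D}{p+D}\dim\mathcal P_D=(1+o(1))\frac{p^{D-1}}{(D-1)!}.$$

Let $\Phi_j(x)$ be the symmetric Hermite tensor of order $j$, normalized by $\langle\Phi_j(x),u^{\otimes j}\rangle=\mathrm{He}_j(\langle u,x\rangle)/\sqrt{j!}$ for unit $u$. Each $f\in L^2(\gamma)$ has an expansion with symmetric tensors $f_j$:
$$f=\sum_j\langle f_j,\Phi_j\rangle,\qquad\|f\|^2=\sum_j|f_j|^2 .$$
For a tensor $\tau$ of order $r\le j$, let $f_j[\tau]$ be its contraction with $r$ slots of $f_j$. Set $f_j[\tau]=0$ if $r>j$. Derivatives are given by
$$\partial_u\langle f_j,\Phi_j\rangle=\sqrt j\,\langle f_j[u],\Phi_{j-1}\rangle.\tag{2}$$

### 3.1 Reducing Kernel Models to Linear Models

For a subspace $U\subset\mathbb R^p$, write $x=(\ell,z)\in U\times U^\perp$ and $X=(L,Z)$. For a set $\mathcal T$ of tensors of order at least two, let $\mathcal V(U,\mathcal T)$ consist of the $f\in\mathcal P_D$ with
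$$f_0=0,\qquad f_1\perp U,\qquad f_j[u\otimes v]=0,\qquad f_j[\tau]=0\tag{3}$$
for all $j$, all $u,v\in U$ and all $\tau\in\mathcal T$. By (2), each such function has the form
$$f(\ell,z)=a(z)+\langle b(z),\ell\rangle,\tag{4}$$
where $a$ and $b$ have Gaussian mean zero. If $\dim U$ and $|\mathcal T|$ are bounded, then (3) imposes only $O(p^{D-2})$ linear conditions.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\delta\in(0,1)$, and let $U_0\subset\mathbb R^p$ be a subspace. There are $U\supset U_0$ and $\mathcal T$, with $\dim U-\dim U_0$ and $|\mathcal T|$ bounded in terms of $D,B,\delta$ only, such that every $f\in\mathcal V(U,\mathcal T)$ satisfies*
$$d_{\rm TV}\big((f(L,Z),S),\ (f(L,Z'),S)\big)\le\delta .$$
*Here $Z'$ is standard Gaussian on $U^\perp$ and independent of $(X,S)$.*

Given $Z'$, the model $f(L,Z')$ is affine in $X$, so Proposition 1 applies to it.

### 3.2 Controlling the Trade-off between Dimension and Fairness

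**Theorem 2.**

*(a) Under Assumption 1, for every $\epsilon>0$ and every $p$,*
$$m_\epsilon\le\lfloor B/\epsilon\rfloor N+Cp^{D-2},\qquad C=C(D,k,B,\epsilon).$$

*(b) Fix $B>0$ and $\theta\in(0,1)$. For all sufficiently small $\epsilon$, and then all sufficiently large $p$, there are two equally likely centered Gaussian groups that satisfy Assumption 1 and have*
$$m_\epsilon\ge(1-\theta)(B/\epsilon)N .$$

*(c) There is an absolute constant $c>0$ with the following property. For $0<\beta\le c$ and all sufficiently large $p$, there is a balanced $S$, with $X\sim\gamma$, such that every subspace of $\mathcal P_D$ of codimension at most $cN/\beta^2$ contains a mean-zero $f$ with $\Delta(f)>\beta$.*

Parts (a) and (b) give the formula in the abstract. By (1) and (c), the order is unchanged when $X$ is exactly Gaussian and only threshold classifiers are audited, with $\beta^2$ in place of $\epsilon$. In both lower bounds, $S$ depends on $X$ through a single quadratic, so the kernel SDR condition holds with $m=1$.

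Codimension has a direct meaning for accuracy. Draw a target from the standard Gaussian distribution on $\mathcal P_D\subset L^2(\gamma)$. Projection onto a subspace loses a fraction of its expected squared norm equal to the relative codimension. The optimal worst-case loss is therefore $(1+o(1))DB/(\epsilon p)$.

Part (a) also gives approximate equalized odds when $X\sim\gamma$ and the label $Y$ is binary. Given $Y=y$, Assumption 1 holds with $B=\log(k/\Pr(Y=y))$, and we intersect the two resulting subspaces.

### 3.3 Comparison with Model-Agnostic Subspaces

A model-agnostic guarantee must cover the whole representation $X_{\mathcal F}$, the vector of values at $X$ of a basis of $\mathcal F$.

**Theorem 3.** *Let $X\sim\gamma$ with $p\ge2$, and let $S\in\{-1,1\}$ indicate whether $|X|$ exceeds its median. Every subspace $\mathcal F\subset\mathcal P_D$ with $I(X_{\mathcal F};S)\le\epsilon$ satisfies*
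$$\dim\mathcal F\le C_D(\epsilon+1/p)\dim\mathcal P_D .$$

For the same population and fixed $\epsilon$, Theorem 2(a) retains a $1-O(1/p)$ fraction. This comparison is among subspaces of the RKHS. It does not restrict arbitrary nonlinear encoders.

## 4 Application to Gaussian Kernels

Let $\kappa(x,x')=\exp(-|x-x'|^2/(2p))$. For independent $x_1,\dots,x_n\sim\gamma$, the space from which Tan et al. remove directions is
$$\mathcal H_{\kappa,n}=\operatorname{span}\{\kappa(\cdot,x_i):i\le n\}.$$

**Theorem 4.** *Let $X\sim\gamma$ and $n=\lfloor p^\alpha\rfloor$, where $D<\alpha<D+1$. Fix $\beta\in(0,1)$ and let $p\to\infty$. The law of $(X,S)$ may depend on $p$, but not on the sample.*

*(a) For every balanced $S$, with probability tending to one, $\mathcal H_{\kappa,n}$ has a subspace of codimension at most $2N/\beta^2$ on which $\Delta\le\beta$.*

*(b) There is an absolute $c>0$ such that, if $\beta\le c$, the following holds for some balanced $S$. With probability tending to one, every subspace of $\mathcal H_{\kappa,n}$ of codimension at most $cN/\beta^2$ contains a function with $\Delta>\beta$.*

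The gap $\Delta$ is computed on the population, and no bound on the RKHS norm is imposed. Any Gaussian process supported on the subspace in (a) has sample paths with gap at most $\beta$, both before and after conditioning on data.

## 5 Conclusions

For near-Gaussian populations in high dimension, fair subspaces of polynomial kernels can guarantee approximate independence while retaining almost the whole RKHS. Their worst-case codimension is set by information and degree, even when the SDR dimension is one. The same order governs threshold fairness for the Gaussian kernel in the setting of Theorem 4.

The upper bounds are existence results that use the population law. We do not give an efficient algorithm, and our constant in the $p^{D-2}$ term grows rapidly with $B$ and $1/\epsilon$. Efficient constructions, growing $B$, and integer $\alpha$ remain open.

## A Appendix

### A.1 Tools

Constants $c,C$ depend only on $D$ unless stated otherwise. We use the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ and the following published results.

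**(T1) Moments and small balls.** For Gaussian polynomials of degree at most $d$, all $L^q$ norms with $1\le q<\infty$ are equivalent, with constants independent of the dimension (Janson, 1997). For nonzero such $h$, we have $\gamma(|h|\le t\|h\|)\le C_dt^{1/d}$ (Carbery and Wright, 2001).

**(T2) Product formula** (Nourdin and Peccati, 2012). Let $J_a(F)=\sqrt{a!}\,\langle F,\Phi_a\rangle$, and let $\otimes_r$ denote contraction in $r$ slots. For symmetric $F,G$,
$$J_a(F)J_b(G)=\sum_r r!\tbinom ar\tbinom br J_{a+b-2r}(F\otimes_rG).$$
For any tensor $H$ of order $a$, $\|J_a(H)\|\le\sqrt{a!}\,|H|$.

**(T3) Total variation** (Bogachev et al., 2018, Theorem 4.2). Let $F,G$ be polynomial maps of degree at most $D$ from a standard Gaussian space to $\mathbb R^2$. Suppose all components have variance at most one. Suppose also that, for each map, the Gram determinant of its two gradients has expectation at least $a>0$. Then $d_{\rm TV}(F,G)\le C(D,a)\,W_1(F,G)^{c(D)}$, where $W_1$ is the Wasserstein distance.

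**(T4) Random matrices** (Tropp, 2015, Theorem I). For independent centered symmetric $d\times d$ matrices $A_i$ and an absolute constant $C$,
$$\mathbb E\Big\|\sum A_i\Big\|\le C\log(2d)\Big(\Big\|\sum\mathbb EA_i^2\Big\|^{1/2}+\big(\mathbb E\max_i\|A_i\|^2\big)^{1/2}\Big).$$

### A.2 Proofs of the Upper Bounds

**Proof of Proposition 1.** Take a maximal orthonormal family $u_1,\dots,u_m$ with $I(\langle u_i,X\rangle;S)>\epsilon$, and let $U_0$ be its span. Relative entropy with respect to a product measure is superadditive, so
$$m\epsilon\le\sum_i\mathbb E_S\,\mathrm{KL}\big(\mathrm{law}(\langle u_i,X\rangle\mid S)\,\|\,N(0,1)\big)\le B .$$
Maximality gives the claim for $u\perp U_0$. ∎

The next lemma decouples a whole subspace from one polynomial.

**Lemma 1.** *Let $g\in\mathcal P_D$ have mean zero and norm one, and let $\eta\in(0,1)$. There is a subspace $U_g$ of dimension at most $D\eta^{-2}$ with the following property. For every $U\supset U_g$, there is a set $\mathcal T_{g,U}$ of at most $C\eta^{-2}$ tensors of order at least two such that each $f\in\mathcal V(U,\mathcal T_{g,U})$ satisfies*
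$$d_{\rm TV}\big((g(L,Z),f(L,Z)),\ (g(L,Z),f(L,Z'))\big)\le C\eta^c .$$
*In this lemma, $L,Z,Z'$ are independent standard Gaussians.*

**Proof.** We may assume that $\|f\|=1$ and, by enlarging $C$, that $\eta$ is small.

*Step 1: small contractions.* For $1\le r\le i\le D$, let $G_{i,r}$ be the map $\tau\mapsto g_i[\tau]$ on tensors of order $r$. Its Hilbert–Schmidt norm is at most one, so at most $\eta^{-2}$ of its singular values exceed $\eta$. Let $U_g$ be spanned by the corresponding right singular vectors of $G_{1,1},\dots,G_{D,1}$.

Given $U\supset U_g$, let $P_0$ and $P_1$ project onto $U$ and $U^\perp$. Consider all operators
$$\Pi=P_1\otimes P_{e_2}\otimes\dots\otimes P_{e_r},\qquad e_2,\dots,e_r\in\{0,1\}.$$
For $r\ge2$, put into $\mathcal T_{g,U}$ the right singular vectors of each $G_{i,r}\Pi$ whose singular values exceed $\eta$. There are at most $C\eta^{-2}$ of them. For all $1\le r\le\min(i,j)$,
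$$|(G_{i,r}\Pi\otimes\mathrm{Id})f_j|\le\eta.\tag{5}$$
For $r=1$, this holds because $\|G_{i,1}P_1\|\le\eta$. For $r\ge2$, it holds because $f_j[\tau]=0$ for all the large singular directions $\tau$.

*Step 2: Wasserstein distance.* Put $Z_t=tZ+\sqrt{1-t^2}Z'$ and
$$\Gamma_t=\langle\nabla_zg(L,Z),\nabla_zf(L,Z_t)\rangle .$$
The vectors $(L,Z)$ and $(L,Z_t)$ are standard Gaussian, with cross-covariance $P_0+tP_1$. Apply (2), then (T2) on the space of $(L,Z,Z')$, and sum over the differentiated coordinate before taking norms. This gives
$$\|\Gamma_t\|_{L^2}\le C\sum_{i,j}\sum_{r=1}^{\min(i,j)}\Big|\Big(G_{i,r}\big(P_1\otimes(P_0+tP_1)^{\otimes(r-1)}\big)\otimes\mathrm{Id}\Big)f_j\Big|\le C\eta .$$
The last step expands the tensor power and uses (5).

For smooth $\Psi$ with bounded derivatives, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\,\Psi(g(L,Z),f(L,Z_t))=\mathbb E\big[\partial_1\partial_2\Psi(g(L,Z),f(L,Z_t))\,\Gamma_t\big].$$
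Convolving a 1-Lipschitz function with $N(0,\sigma^2I_2)$ changes it by at most $2\sigma$ and makes its mixed derivative at most $1/\sigma$. The two pairs in the lemma are therefore within $4\sigma+C\eta/\sigma$ in $W_1$. Taking $\sigma=\sqrt\eta$ gives $C\sqrt\eta$.

*Step 3: nondegeneracy.* For the first pair, $\langle\nabla g,\nabla f\rangle=\langle\nabla g,P_0\nabla f\rangle+\Gamma_1$. By Cauchy–Schwarz, its Gram determinant is at least
$$|\nabla g|^2|\nabla_zf|^2-3|\Gamma_1|\,|\nabla g|\,|\nabla f| .$$
The Poincaré inequality gives $\mathbb E|\nabla g|^2\ge1$. Since $\mathbb E[f\mid L]=0$, it also gives $\mathbb E|\nabla_zf|^2\ge1$. By (T1), each of these squared lengths exceeds some $c>0$ with probability at least $3/4$. The first term therefore has expectation at least $c^2/2$. The second has expectation at most $C\eta$, by Step 2, (2) and (T1).

For the second pair, the $Z'$-gradient of $f(L,Z')$ is exactly orthogonal to the gradient of $g(L,Z)$. The same lower bound holds without the second term. Now (T3) completes the proof. ∎

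**Proof of Theorem 1.** Let $\mu=\mathrm{law}(X,S)$ and $\pi=\gamma\otimes\mathrm{law}(S)$, so that $\mathrm{KL}(\mu\|\pi)\le B$. Fix an integer
$$T>8\delta^{-2}\exp\big(2(B+\log2)/\delta\big),$$
and choose $\eta$ so that the bound in Lemma 1 is at most $1/T$.

We choose polynomials $g^{(1)},g^{(2)},\dots$ successively. At step $j$, put
$$U_j=U_0+\sum_{i<j}U_{g^{(i)}},\qquad\mathcal T_j=\bigcup_{i<j}\mathcal T_{g^{(i)},U_j}.$$
Stop if $(U_j,\mathcal T_j)$ satisfies the total variation bound in the theorem. Otherwise choose a violating $g^{(j)}\in\mathcal V(U_j,\mathcal T_j)$ of norm one. Let $E_j$ integrate out the $U_j^\perp$ coordinate against the standard Gaussian. Since the bound fails, there is a measurable $\varphi_j$ with values in $\{0,1\}$ such that
$$v_j(x,s)=\varphi_j(g^{(j)}(x),s),\qquad h_j=v_j-E_jv_j$$
satisfy $\mathbb E_\mu h_j>\delta$. Note that $|h_j|\le1$.

Let $i<j$. Since $U_i\subset U_j$ and $E_jh_j=0$, we have $\mathbb E_\pi[(E_iv_i)h_j]=0$. Applying Lemma 1 for each value of $s$ gives
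$$|\mathbb E_\pi h_ih_j|=|\mathbb E_\pi[v_i(v_j-E_jv_j)]|\le1/T .$$

Suppose $T$ polynomials have been chosen, and put $H=T^{-1}\sum_jh_j$. Then $\mathbb E_\mu H>\delta$, $H\le1$ and $\mathbb E_\pi H^2\le2/T$. The event $A=\{H>\delta/2\}$ has $\mu(A)\ge\delta/2$ and $\pi(A)\le8/(T\delta^2)$. Data processing gives
$$B\ge\mu(A)\log\frac1{\pi(A)}-\log2>B,$$
a contradiction. The procedure therefore stops by step $T$, with both $\dim U_j-\dim U_0$ and $|\mathcal T_j|$ at most $CT\eta^{-2}$. ∎

**Proof of Theorem 2(a).** Choose $0<\epsilon'<\epsilon$ with $\lfloor B/\epsilon'\rfloor=\lfloor B/\epsilon\rfloor$. Choose $0<\delta\le1/2$ with $\delta\log k+2h(\delta)\le\epsilon-\epsilon'$, where $h$ is the binary entropy. Take $U_0$ from Proposition 1 at tolerance $\epsilon'$, and then $U,\mathcal T$ from Theorem 1. Define
$$\mathcal F=\{f\in\mathcal V(U,\mathcal T):\partial_uf=0\text{ for all }u\in U_0\}.\tag{6}$$
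Each basis vector of $U_0$ imposes at most $N$ conditions. This gives the stated codimension.

For $f\in\mathcal F$, the vector $b(z)$ in (4) is orthogonal to $U_0$ for all $z$. Hence
$$I(f(L,Z');S)\le I(f(L,Z');S\mid Z')\le\epsilon' .$$
Couple the two pairs in Theorem 1 so that they agree outside an event of probability at most $\delta$. Conditioning on the indicator of that event changes either mutual information by at most $h(\delta)$. The event itself contributes at most $\delta\log k$ to the conditional information. Thus $I(f(X);S)\le\epsilon'+2h(\delta)+\delta\log k\le\epsilon$. ∎

### A.3 Proofs of the Lower Bounds

**Lemma 2.** *Let $j\ge1$, let $0\preceq A\preceq I$ act on symmetric tensors of order $j$, and put $q_A=\langle\Phi_j,A\Phi_j\rangle$. Under $\gamma$,*
$$\mathbb Eq_A=\operatorname{tr}A,\qquad\operatorname{Var}q_A\le C_j\,p^{j-1}\operatorname{tr}A .$$

**Proof.** The vector $\Phi_j$ is isotropic, which gives the mean. By (2), $|\nabla q_A|\le2\sqrt j\,|A\Phi_j|\,|\Phi_{j-1}|$. The Poincaré inequality, Cauchy–Schwarz and (T1) bound the variance by $C_j\,\mathbb E|A\Phi_j|^2\,\mathbb E|\Phi_{j-1}|^2$. This is at most $C_jp^{j-1}\operatorname{tr}A$. ∎

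Now write $x=(\ell,z)\in\mathbb R^M\times\mathbb R^{p-M}$. Let $\mathcal B\subset\mathcal P_D$ consist of the functions $\langle b(z),\ell\rangle$, where each coordinate of $b$ is a linear functional of $\Phi_{D-1}(z)$. Its dimension is $MN'$, where $N'=\binom{p-M+D-2}{D-1}$. For fixed $M$, we have $N'/N\to1$.

**Lemma 3.** *Fix $M$ and $\theta\in(0,1)$. For large $p$, every subspace of $\mathcal P_D$ of codimension at most $(1-\theta)MN'$ contains a function $\langle b(z),\ell\rangle\in\mathcal B$ with*
$$\mathbb E|b(Z)|^2=1,\qquad\mathbb E|b(Z)|^4\le1+\frac3{\theta M},$$
*where $Z$ is standard Gaussian.*

**Proof.** The intersection $\mathcal E$ of the subspace with $\mathcal B$ has dimension $d\ge\theta MN'$. Draw $b$ from the standard Gaussian distribution on $\mathcal E$. Write the orthogonal projection of $\mathcal B$ onto $\mathcal E$ as an $M\times M$ block matrix, and let $A$ be the average of its diagonal blocks. Then $0\preceq A\preceq I$ and $\operatorname{tr}A=d/M$.

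For fixed $z$, the vector $b(z)$ is centered Gaussian. Its covariance $\Sigma$ satisfies $\Sigma\preceq q_I(z)I_M$ and $\operatorname{tr}\Sigma=Mq_A(z)$. Therefore
$$\mathbb E_b|b(z)|^4=(\operatorname{tr}\Sigma)^2+2\operatorname{tr}\Sigma^2\le M^2q_A(z)^2+2Mq_A(z)q_I(z).$$
Lemma 2 gives $\|q_A\|=(1+o(1))d/M$ and $\|q_I\|=(1+o(1))N'$, uniformly in $\mathcal E$. It follows that
$$\mathbb E_b\mathbb E_Z|b|^4\le(1+o(1))(d^2+2dN'),\qquad\mathbb E_b(\mathbb E_Z|b|^2)^2\ge d^2 .$$
Some nonzero $b$ thus has $\mathbb E|b|^4/(\mathbb E|b|^2)^2\le(1+o(1))(1+2/(\theta M))$. Normalize this $b$. ∎

**Proof of Theorem 2(b).** Put $M=\lfloor(1-\theta)B/\epsilon\rfloor$ and $\lambda=(1-e^{-4B/M})^{1/2}$. Let $S$ be balanced, let $L\mid S\sim N(0,(1+\lambda S)I_M)$, and let $Z$ be an independent standard Gaussian. The quantity in Assumption 1 equals $-\frac M4\log(1-\lambda^2)=B$.

Consider a subspace of codimension at most $(1-\theta)MN'$. Take $f$ from Lemma 3, and put $K=\mathbb E|b|^4$. Given $(Z,S)$, the variable $f(X)$ is centered Gaussian with variance $(1+\lambda S)|b(Z)|^2$. Hence
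$$\mathbb E[Sf^2]=\lambda,\qquad\operatorname{Var}(f^2)=3(1+\lambda^2)K-1 .$$
As $\epsilon\to0$, we have $M\to\infty$, $K\to1$ and $\lambda^2\sim4B/M$. By (1),
$$I(f(X);S)\ge\frac{\lambda^2}{6(1+\lambda^2)K-2}=(1+o(1))\frac BM>\epsilon$$
for small $\epsilon$. Thus $m_\epsilon>(1-\theta)MN'$. Running the argument with $\theta/3$ in place of $\theta$ proves the claim. ∎

**Proof of Theorem 2(c).** All constants in this proof are absolute. Let $M\ge24$, $X\sim\gamma$ and $R=(|L|^2-M)/\sqrt M$. Set
$$\Pr(S=1\mid X)=\frac1{1+e^{r_0-R}},$$
with $r_0$ chosen to balance $S$. Since $R$ has mean zero and variance two, Chebyshev's inequality gives $|r_0|\le10$.

The function $\psi(u)=\mathbb E[S\mid L_1=u]$ is even, is nondecreasing in $|u|$, and has Gaussian mean zero. The part of $R$ contributed by $L_2,\dots,L_M$ lies in $[-2,2]$ with probability at least $1/2$. The logistic derivative is bounded below on bounded sets, so $\psi(3)-\psi(1/2)\ge c/\sqrt M$.

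For $t\ge0$ and independent standard normals $\xi,\xi'$,
$$G(t):=\mathbb E[S\mathbf 1_{L_1>t}]=\tfrac14\mathbb E\big[(\psi(\xi)-\psi(\xi'))(\mathbf 1_{|\xi|>t}-\mathbf 1_{|\xi'|>t})\big].$$
The integrand is nonnegative. Restricting to $|\xi|\ge3$ and $|\xi'|\le1/2$ shows that $G(t)\ge c/\sqrt M$ for $t\in[1/2,2]$.

Consider a subspace of codimension at most $MN'/2$, and take $f$ from Lemma 3 with $\theta=1/2$. Then $\operatorname{Var}|b|^2\le1/4$, so $1/|b|\in[1/2,2]$ with probability at least $1/2$. The law of $(L,S)$ is invariant under rotations of $L$, and $Z$ is independent of $(L,S)$. Therefore
$$\Delta(f)\ge2\,\mathbb E[S\mathbf 1_{f>1}]=2\,\mathbb E\,G(1/|b(Z)|)\ge c_0/\sqrt M .$$
Taking $M=\lfloor(c_0/2\beta)^2\rfloor$ finishes the proof. ∎

**Proof of Theorem 3.** Homogeneous harmonic polynomials of degree $D$ are linear functionals of $\Phi_D$, and they have codimension $O(p^{D-1})$ in $\mathcal P_D$. Their intersection with $\mathcal F$ thus has dimension $d\ge\dim\mathcal F-Cp^{D-1}$. We may assume $d>0$.

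Let $Q$ be the sum of squares of an orthonormal basis of this intersection. It is a function of $X_{\mathcal F}$. By Lemma 2, $\mathbb EQ=d$ and $\operatorname{Var}Q\le Cp^{D-1}d$.

Let $\nu\asymp p$ be the median of $|X|^2$. The polynomial $Q$ is homogeneous of degree $2D$, and $|X|$ is independent of $X/|X|$. Hence
$$\mathbb E[SQ]=d\,\frac{\mathbb E\big||X|^{2D}-\nu^D\big|}{\mathbb E|X|^{2D}}\ge d\,\frac{\nu^{D-1}\,\mathbb E\big||X|^2-\nu\big|}{\mathbb E|X|^{2D}}\ge\frac{cd}{\sqrt p}.$$
The last step uses that the density of $|X|^2$ is at most $C/\sqrt p$. Now (1) gives $\epsilon\ge cd/p^D$. ∎

### A.4 Proof of Theorem 4

*Step 1: Hermite form of the kernel.* Define $\rho\in(0,1)$ by $\rho/(1-\rho^2)=1/p$, so that $\rho\le1/p$ and $p\rho\to1$. By Mehler's formula, $\kappa(x,x')$ is a constant multiple of
$$w(x)w(x')\sum_j\rho^j\langle\Phi_j(x),\Phi_j(x')\rangle,\qquad w(x)=e^{-(1-\rho)(|x|^2-p)/(2p)} .$$
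Let $\Psi_j$ be the matrix with columns $\Phi_j(x_1),\dots,\Phi_j(x_n)$. Then
$$\mathcal H_{\kappa,n}=\{wf^a:a\in\mathbb R^n\},\qquad f^a_j=\rho^j\Psi_ja .$$

We use the following stability property, which holds uniformly over nonzero mean-zero $g\in\mathcal P_{D+1}$:
$$\|f-g\|=o(\|g\|)\quad\Longrightarrow\quad\Delta(wf)=\Delta(g)+o(1).\tag{7}$$
To see it, normalize $\|g\|=1$. Since $w\to1$ in $\gamma$-probability, $wf-g\to0$ in probability. By (T1), $\sup_t\gamma(|g-t|\le s)\le Cs^{1/(D+1)}$. The events $\{wf>t\}$ and $\{g>t\}$ therefore differ by $o(1)$ in $\gamma$-measure, uniformly in $t$. Each group has density at most two with respect to $\gamma$, which proves (7).

*Step 2: matrix estimates.* Let $W(x)$ be a vector of $p^{O(1)}$ polynomials of bounded degree, and put $\Sigma=\mathbb EWW^\top$. By (T1),
$$\big\|\mathbb E|W|^2WW^\top\big\|\le C\|\Sigma\|\operatorname{tr}\Sigma,\qquad\mathbb E\max_{i\le n}|W(x_i)|^4\le p^{o(1)}(\operatorname{tr}\Sigma)^2 .$$
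Hence (T4) gives
$$\mathbb E\Big\|\sum_iW(x_i)W(x_i)^\top-n\Sigma\Big\|\le p^{o(1)}\Big(\sqrt{n\|\Sigma\|\operatorname{tr}\Sigma}+\operatorname{tr}\Sigma\Big).\tag{8}$$
In particular, the uncentered sum has expected norm at most $p^{o(1)}(n\|\Sigma\|+\operatorname{tr}\Sigma)$.

Let $\Psi_{\le D}$ stack $\Psi_0,\dots,\Psi_D$. Let $P$ be a given nonrandom orthogonal projection of rank $O(p^D)$ on symmetric tensors of order $D+1$. We claim that, with probability tending to one:

1. $\Psi_{\le D}\Psi_{\le D}^\top\succeq(n/2)I$.
2. $\sum_{j\ge r}\rho^{2j}\|\Psi_j\|^2\le p^{-r+o(1)}$ for $r=D+1$ and $r=D+2$.
3. $\|P\Psi_{D+1}\|^2=o(p^{D+1})$.
4. $\Psi_{D+1}^\top\Psi_{D+1}\succeq cp^{D+1}I$.

Claims 1 and 3 follow from (8), Markov's inequality and $D<\alpha<D+1$.

For claim 2, (8) gives $\mathbb E\|\Psi_j\|^2\le p^{j+o(1)}$ for $D+1\le j\le2D+2$. For larger $j$, use $\mathbb E\|\Psi_j\|^2\le np^j$. Those terms contribute at most $2p^{-D-2}$ in expectation.

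For claim 4, Lemma 2 shows that each diagonal entry has mean of order $p^{D+1}$ and relative standard deviation $O(p^{-1/2})$. A high moment bound from (T1) and a union bound show that all diagonal entries are $1+o(1)$ times their mean.

We handle the off-diagonal part $O$ by the usual decoupling argument (Vershynin, 2012). For $J\subset\{1,\dots,n\}$, let $\Psi^J$ denote the corresponding columns of $\Psi_{D+1}$. For a uniformly random $J$, each off-diagonal entry lies in $J\times J^c$ with probability $1/4$. Therefore
$$\mathbb E\|O\|\le4\max_J\mathbb E\|(\Psi^{J^c})^\top\Psi^J\| .$$
Condition on the points in $J^c$, and apply (8) to $W=(\Psi^{J^c})^\top\Phi_{D+1}$ at the points in $J$. Here $\operatorname{tr}\Sigma\le n\|\Sigma\|$ and $\|\Sigma\|=\|\Psi^{J^c}\|^2$. Thus
$$\mathbb E\|(\Psi^{J^c})^\top\Psi^J\|^2\le np^{D+1+o(1)}=o(p^{2D+2}),$$
which proves claim 4.

*Step 3: upper bound.* Construct the subspace $\mathcal F$ of (6) in degree $D+1$, with $B=\log2$ and $\epsilon=0.4\beta^2$. It is nonrandom. Its members have mean zero, and they satisfy $\Delta\le\sqrt{0.8}\,\beta$ by (1).

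The conditions in (3) and (6) act on each tensor $f_j$ separately. Counting them by degree gives two facts. First, for large $p$, the codimension of $\mathcal F\cap\mathcal P_D$ in $\mathcal P_D$ is at most
$$\frac{\log2}{0.4\beta^2}N+O(p^{D-2})\le\frac{2N}{\beta^2}.$$
Second, the conditions on $f_{D+1}$ read $Pf_{D+1}=0$ for an orthogonal projection $P$ of rank $O(p^D)$. The implied constants depend only on $D$ and $\beta$.

Keep the functions $wf^a$ for which the Hermite truncation $f^a_{\le D}$ lies in $\mathcal F$. They form a subspace of codimension at most $2N/\beta^2$. For such an $a\ne0$, put
$$g=f^a_{\le D}+\langle(I-P)f^a_{D+1},\Phi_{D+1}\rangle\in\mathcal F .$$
Claims 2 and 3 give $\|f^a-g\|^2=o(p^{-D-1})|a|^2$. Claim 4 gives $\|f^a\|^2\ge cp^{-D-1}|a|^2$. By (7), $\Delta(wf^a)\le\sqrt{0.8}\,\beta+o(1)\le\beta$, uniformly in $a$.

*Step 4: lower bound.* For $g\in\mathcal P_D$, define
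$$a(g)=\Psi_{\le D}^\top(\Psi_{\le D}\Psi_{\le D}^\top)^{-1}(\rho^{-j}g_j)_{j\le D}.$$
Then $f^{a(g)}_{\le D}=g$, and claim 1 gives $|a(g)|^2\le2\rho^{-2D}\|g\|^2/n$. By claim 2,
$$\|f^{a(g)}-g\|^2\le p^{D-1-\alpha+o(1)}\|g\|^2=o(\|g\|^2).$$

Take the attribute from Theorem 2(c) at tolerance $2\beta$. The map $g\mapsto wf^{a(g)}$ is linear. Hence a subspace of $\mathcal H_{\kappa,n}$ of codimension at most $cN/(2\beta)^2$ has a preimage of no larger codimension. That preimage contains a mean-zero $g$ with $\Delta(g)>2\beta$. By (7), its image has $\Delta>\beta$ for large $p$. ∎

## References

- R. Akbari, M. Afshari, V. N. Boddeti (2026). Obliviator reveals the cost of nonlinear guardedness in concept erasure. arXiv:2603.07529.
- N. Belrose, D. Schneider-Joseph, S. Ravfogel, R. Cotterell, E. Raff, S. Biderman (2023). LEACE: Perfect linear concept erasure in closed form. *NeurIPS*.
- V. Bogachev, E. Kosov, G. Zelenov (2018). Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality. *Trans. AMS*. arXiv:1602.05207.
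- A. Carbery, J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- A. De, R. Servedio (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*.
- P. Diaconis, D. Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- A. Frieze, R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica*.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- R. Impagliazzo, C. Moore, A. Russell (2014). An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- C. Jones (2026). Regularity lemma for Gaussian polynomials. arXiv:2610.16180.
- D. Kane (2012). A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543.
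- M. Kleindessner, M. Donini, C. Russell, M. B. Zafar (2023). Efficient fair PCA for fair representation learning. *AISTATS*.
- T. Lechner, S. Ben-David, S. Agarwal, N. Ananthakrishnan (2021). Impossibility results for fair representations. arXiv:2107.03483.
- S. Mei, T. Misiakiewicz, A. Montanari (2022). Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.*
- I. Nourdin, G. Peccati (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.
- I. Nourdin, J. Rosiński (2014). Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws. *Ann. Probab.*
- S. Ravfogel, F. Vargas, Y. Goldberg, R. Cotterell (2022). Adversarial concept erasure in kernel space. *EMNLP*.
- D. M. Smola, A. Smola (2026). The Pokémon theorem: Fairness criteria can't catch 'em all. arXiv:2605.09221.
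- Z. Tan, S. Yeom, M. Fredrikson, A. Talwalkar (2019). Learning fair representations for kernel models. arXiv:1906.11813.
- J. Tropp (2015). The expected norm of a sum of independent random matrices: An elementary approach. arXiv:1506.04711.
- A. S. Üstünel, M. Zakai (1989). On independence and conditioning on Wiener space. *Ann. Probab.*
- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
- S. Wei, J. Liu, B. Li, H. Zha (2023). Mean parity fair regression in RKHS. *AISTATS*.
- H. Zhao, G. Gordon (2019). Inherent tradeoffs in learning fair representations. arXiv:1906.08386.
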